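# Relational Composition with Resets: Minimal Width Is Uncomputable, Even Approximately

Claude

*Autonomous unpublished manuscript*

## Abstract

When relations compose as a finite group, the width that an orthogonal recurrence needs can be read from the group before training. Sarkar, Mukherjee and Sato proved this and asked how far such predictions extend. We show that they fail for irreversible relations. No algorithm takes the multiplication table of a finite monoid and returns the least width of a linear recurrence that composes it, or approximates that width within any function. For each $n$, the tables realizable at width $31$ cannot be computably separated from those that need width above $n$. This holds for monoids with no nontrivial subgroup. It covers arbitrary matrices under affine, convex-cell or fixed-degree polynomial readouts, and bounded recurrences under any continuous readout with a margin. A second theorem makes the gap quantitative: constant width cannot be distinguished from width polynomial in the size of the table. Both results rest on a rigidity theorem, which says that a recurrence can remember forever that a test has failed only if the test is algebraic. It also follows that the least number of states of a cutpoint probabilistic automaton for a given regular language is uncomputable and inapproximable.

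## 1 Introduction

A multiplication table specifies a composition task completely. It gives the answer for every chain of relations, and a recurrence with one coordinate per element solves the task. Usually a much narrower recurrence does too. One would like to know how narrow before training it.

Sarkar, Mukherjee and Sato (2026) answer this for a finite group $G$ and orthogonal transitions. Under a readout with convex decision cells, the least width is the dimension $d_{\min}(G)$ of the smallest faithful real representation. Other readouts select other integers. Their kinship experiment, however, favours non-invertible transitions, which they call *resets*, and the corresponding row of their table lists no width. They close by asking how far behaviour remains governed by integers that can be computed in advance.

We prove that with resets no computable integer governs the width, even loosely. The cause is a *latch*, a bit that trips when a block of input fails a test and never recovers. A linear recurrence can hold such a bit only by testing exact equations. Equations imposed on finitely many short blocks then force equations on long ones, and whether a forced equation contradicts the table can depend on an arbitrary computation.

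Section 2 defines the widths, Section 3 gives the rigidity of latches, and Section 4 derives the uncomputability theorems. Full proofs are in Appendix A. Throughout, a model is one recurrent layer in real arithmetic, and it must be correct on every word.

## 2 Transports with resets

Let $w\mapsto m_w$ be a homomorphism from $\Sigma^*$ onto a finite monoid $M$. A *recurrence of width* $d$ consists of arbitrary real $d\times d$ matrices $R_a$ and an initial state $x_0$, with
$$x_w=R_wx_0,\qquad R_w=R_{a_L}\cdots R_{a_1},\qquad w=a_1\cdots a_L .$$
Put $X_m=\{x_w:m_w=m\}$. We distinguish three kinds of model of $M$.

- A model is **convex** if the convex hulls of the sets $X_m$ are pairwise disjoint. This is exactness under a convex-cell readout, such as affine argmax. No bound or margin is assumed.
- A model is **stable** if the sets $X_m$ are bounded and at positive distance from one another. This covers bounded states under any continuous readout with a uniform logit margin, including a multilayer perceptron of any size.
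- A model is **gapped** if there are affine logits $f_m$ with $f_{m_w}(x_w)\ge f_m(x_w)+1$ for all $w$ and all $m\ne m_w$.

Let $d_-(M)$ be the least width of a model that is convex or stable. Let $d_+(M)$ be the least width of a gapped model with rational weights and bounded states. Then
$$d_-(M)\le d_+(M)\le |M|,$$
and the least affine-argmax, convex and stable widths all lie between $d_-$ and $d_+$. None of them depends on the generators, because a new letter can be implemented by a word in the old ones.

Some restriction on the readout is necessary: width two can store the entire word as a real number.

A monoid is *aperiodic* if each element satisfies $m^j=m^{j+1}$ for some $j$. Equivalently, it has no nontrivial subgroup. These are the monoids whose Krohn–Rhodes decompositions need only resets (Krohn and Rhodes, 1965).

## 3 A latch forces an equation

### 3.1 Exactness makes the test algebraic

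Let $\Delta$ be an alphabet, $\#$ a separator, and $P\subseteq\Delta^*$ a set of *passing* blocks. The state after $\#u_1\#\cdots u_r\#$, with $r\ge0$, is *clean* if every $u_i$ passes and *faulty* otherwise.

A recurrence is a *convex latch* for $P$ if its clean and faulty states have disjoint convex hulls. It is a *stable latch* if these two sets are bounded and at positive distance. Define its *lift* by
$$\hat R_a=R_a\oplus1\quad\text{(convex case)},\qquad \hat R_a=(R_a\otimes R_a)\oplus1\quad\text{(stable case)}.$$

**Theorem 1 (Latch rigidity).** *For every convex or stable latch there are linear spaces of matrices $S'\subseteq S$ such that*
$$u\in P\iff \hat R_{u\#}\in S\setminus S' .$$

*Proof sketch.* In the convex case, let $S$ be spanned by the passing matrices and $S'$ by the failing matrices that lie in $S$. If a passing matrix lay in $S'$, convexity would force one sequence of outputs to exceed another by a factor $r!$ after $r$ blocks. Matrix powers cannot do this unless the smaller sequence eventually vanishes, and vanishing lets us lower the dimension. In the stable case, a block passes exactly when it induces an isometry on the image of an idempotent of least rank (Appendix A.2). ∎

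Both spaces are needed. The pair $\big(\sum_i g(u_i)^2,\ \prod_i h(u_i)^2\big)$ latches the test "$g=0$ and $h\ne0$" with convex cells.

**A concrete latch.** Take $P=\{a^i:i<N\}$, a timer that trips on the first long gap. Up to any fixed input length $L$, constant width suffices: compare $\sum_i(2L)^{|u_i|-N}$ with $3/4$. For all lengths, Theorem 1 forces every convex latch to have width at least $N-1$ (Appendix A.3). A recurrence can test an inequality cheaply, but cannot cheaply retain the outcome.

### 3.2 From latches to finite monoids

Suppose $\pi:\Delta^*\to T$ is a homomorphism onto a finite aperiodic monoid, and $P\ne\Delta^*$ is a union of its fibres. Label the word $u_0\#u_1\#\cdots\#u_r$ by $\pi(u_0)$, $\pi(u_r)$ and a status. The status is

- *open* if $r=0$;
- *clean* if $r\ge1$ and $u_1,\dots,u_{r-1}$ all pass;
- *faulty* otherwise.

The labels of two words determine the label of their concatenation. They therefore form a monoid $M(T,P)$ with at most $3|T|^2$ elements, whose table is computable from $T$ and $\pi(P)$. It is aperiodic, because $T$ is and because $w^2$ and $w^3$ have the same label whenever $w$ contains $\#$.

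The clean states of Section 3.1 all carry one label, and the faulty states all carry another. Hence every convex or stable model of $M(T,P)$ is a latch of the same kind for $P$.

Call $Y\subseteq\Gamma^*$ **$k$-linear** if $Y=\{v:A_v\in S\}$ for some $k\times k$ matrices $(A_a)_{a\in\Gamma}$ and some linear space $S$. Here $A_v$ is the product along $v$, as for $R_w$. One extra letter $c$ removes the exceptional space $S'$ from Theorem 1. For $u\in(\Gamma\cup\{c\})^*$, let $|u|_c$ count its letters $c$ and let $\bar u$ be $u$ with them erased. Put
$$P(Y,k)=\{u:\ \bar u\in Y\ \text{ or }\ |u|_c=k\}.$$

**Proposition 2 (Guarded latches).** *If $P(Y,k)$ has a convex or stable latch of width $d$ with $d^2<k$, then $Y$ is $k$-linear.*

The proof is in Appendix A.3.

## 4 No algorithm predicts the width

### 4.1 Width 31 against any width

**Theorem 3 (Unbounded gap).** *Fix any $n$. No decidable set of multiplication tables contains every aperiodic monoid with $d_+\le31$ and excludes every aperiodic monoid with $d_->n$.*

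*Proof sketch.* Suppose such a set exists. Build a program that repeatedly records its own computation so far as a passing block, and then asks whether the resulting latch monoid is in the set. It halts at the first refusal. If it halts, a recurrence of width $31$ checks its finitely many records, so the refusal was wrong. Otherwise Proposition 2 yields an infinite strictly increasing chain of $(n^2+1)$-linear sets, which Hilbert's basis theorem forbids (Appendix A.5). ∎

The constant is not optimized. It is already below the width $32$ of the kinship model trained by Sarkar et al.

**Corollary 4 (No selection rule).** *Let $d(M)$ be any width between $d_-$ and $d_+$, or the least width under polynomial argmax of a fixed positive degree. No computable $\mathbb N$-valued function of the table is bounded on exactly the same families of aperiodic monoids as $d$. In particular, there is no computable $\hat d$ with $d\le\hat d\le F(d)$, for any function $F:\mathbb N\to\mathbb N$.*

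| Task | Transitions | Readout | Least width |
|---|---|---|---|
| finite group | orthogonal | convex cells | $d_{\min}(G)$ (Sarkar et al.) |
| finite group | finite orthogonal group | arbitrary | least dimension of a finite cover (Sarkar et al.) |
| aperiodic monoid | arbitrary | affine, convex cells, or fixed degree | no computable approximation |
| aperiodic monoid | bounded states | continuous, with a margin | no computable approximation |

**Table 1.** What the multiplication table predicts. The last two rows are Corollary 4.

### 4.2 Constant against polynomial width

**Theorem 5 (Polynomial gap).** *There are constants $d_0$ and $\epsilon>0$, and a computable sequence of aperiodic monoids $M_e$ with $|M_e|\to\infty$, such that:*

*(a) if Turing machine $e$ does not halt, then $M_e$ has a gapped model of width at most $d_0$, with integer weights and states bounded by a polynomial in the input length;*

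*(b) if machine $e$ halts, then $d_-(M_e)\ge|M_e|^{\epsilon}$.*

*Proof sketch.* Blocks are read through their letter counts, which must satisfy a system of equations that is affine in each variable separately. The system has a large box of small solutions. It has further, arbitrarily large solutions exactly when a Diophantine equation is solvable. The table accepts only the small ones. Cayley–Hamilton, applied one variable at a time, forces every narrow model to accept the large ones as well (Appendix A.6). ∎

The theorem also limits certificates. In any sound proof system with mechanically checkable proofs, infinitely many monoids with $d_-\le d_0$ have no proof that $d_-<|M|^\epsilon$. Otherwise, searching for these proofs would enumerate all but finitely many of the non-halting machines and no halting one.

### 4.3 Probabilistic automata

A probabilistic automaton recognizes, with cutpoint $\lambda$, the words that it accepts with probability greater than $\lambda$ (Rabin, 1963).

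**Corollary 6 (Probabilistic state complexity).** *Fix any $n$. No decidable set of deterministic finite automata contains all those whose language is recognized with a cutpoint by a $32$-state probabilistic automaton, and excludes all those whose language needs more than $n$ states. This remains true for star-free languages.*

## 5 Related work and scope

**Composition, width and readout.** The closest work is Sarkar et al. (2026). The question and the convex-cell formulation are theirs, and Theorem 1 is a counterpart for irreversible dynamics of their rigidity theorem. Jia (2026) and Rochau (2026) give dimension criteria for groups in other classes of recurrences. Sarrof et al. (2024) and Nowak et al. (2026) study which languages recurrent architectures can recognize. If the matrices must obey the multiplication table exactly, the least faithful dimension is the effective dimension of Mazorchuk and Steinberg (2012), which is computable over the reals by Tarski's procedure. By Corollary 4, it is not even a loose proxy for width.

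**Probabilistic automata.** Many questions about a *given* probabilistic automaton are undecidable, including emptiness and isolation of the cutpoint (Paz, 1971; Bertoni et al., 1977; Rote, 2025). In those problems the computation is hidden in matrices supplied as input. Here the input is an explicit finite table, and the lower bound must exclude all real matrices of a given size. Minimization that preserves every acceptance probability is decidable (Kiefer and Wachter, 2014). Shur and Yakaryılmaz (2014) study cutpoint languages with very few states. We know of no earlier uncomputability result for the cutpoint state complexity of an explicitly given regular language.

**Borrowed techniques.** Comparing words through digit expansions comes from the undecidability proofs just cited. The use of Hilbert's basis theorem follows the proof of Ehrenfeucht's conjecture (Albert and Lawrence, 1985). Self-reference in size lower bounds goes back to Blum (1967). Bell et al. (2008) encode Hilbert's tenth problem in matrix products. The passage to stochastic matrices follows Turakainen (1969), and the idempotent of least rank is a standard device for compact semigroups.

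## 6 Discussion and limitations

For a group under orthogonal transitions and a convex-cell readout, a narrowest exact model has finitely many states, so representation theory finds it. With resets, a narrow model can have infinitely many states and can be correct because of a computation that the table does not display. The table still determines the width, but no algorithm can extract it.

These are worst-case results, and they leave room for formulas on particular families such as kinship rules. The margins in Theorem 3 are positive but can be extremely small. Theorem 5 has integer margins, at the price of unbounded states. We do not treat stacks of layers, isolated cutpoints, or general nonlinear readouts without a margin. The analogue of Theorem 3 at a fixed depth above one remains open.

---

## Appendix A: Full statements and proofs

### A.1 Setting and conventions

We use three elementary facts. In the first two, $A$ is an $N\times N$ matrix.

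**(F1)** Every power of $A$ is a linear combination of $I,A,\dots,A^{N-1}$, by Cayley–Hamilton.

**(F2)** If $k\ge N$, then $A^k\in\operatorname{span}\{A^i:i\ge j\}$ for every $j$. To see this, write the characteristic polynomial as $t^aq(t)$ with $q(0)\neq0$. Cayley–Hamilton expresses each $A^i$ with $i\ge a$ through higher powers, and this can be iterated.

**(F3)** Suppose a scalar $s$ always lies in one of the disjoint closed intervals $I_0<\dots<I_m$. Choose $\theta_j$ strictly between $I_{j-1}$ and $I_j$. For large $K$, the logits $K\sum_{j=1}^{i}(s-\theta_j)$ identify the interval $I_i$ with gap at least $1$. For integer $s$ they can be chosen with integer weights. A tuple of labels is decoded by adding the logits of its components.

Besides finite-dimensional convex separation and Hilbert's basis theorem, we cite the following standard results.

- **Compact semigroups.** A nonempty compact semigroup of matrices contains an idempotent. If all its elements are invertible, it is a group and preserves an inner product.
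- **Recursion theorem.** Any Turing machine routine can be extended to a machine that first obtains its own full description and then runs the routine on it (Kleene; see Sipser, 2012, §6.1).
- **Queue simulation.** A Turing machine can be effectively simulated by a deterministic finite control with one queue, which stores the tape cyclically together with an end marker (Manna, 1974, Chapter 1).
- **Davis–Putnam–Robinson–Matiyasevich (DPRM).** There is an integer polynomial $g$ such that machine $e$ halts if and only if $g(e,\cdot)$ has a zero in nonnegative integers (Matiyasevich, 1993).

### A.2 Latch rigidity

**Proof of Theorem 1, convex case.** Work in the lift, of dimension $N=d+1$, where every state has last coordinate $1$. Let $\mathcal C$ and $\mathcal F$ be the sets of nonempty finite positive combinations of clean states and of faulty states, respectively. These convex cones are disjoint, since a common point divided by its last coordinate would lie in both convex hulls.

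Call a matrix *good* if it is a nonempty positive combination of matrices $\hat R_{u\#}$ with $u\in P$. Call it *bad* if it is such a combination with $u\notin P$. Good matrices preserve both $\mathcal C$ and $\mathcal F$. Bad matrices map both into $\mathcal F$.

Let $S$ be the span of the passing matrices, and $S'$ the span of the failing matrices that lie in $S$. No failing matrix is in $S\setminus S'$. It remains to show that no passing matrix is in $S'$.

Suppose a passing matrix $A$ equals $\sum_i\alpha_iF_i$, with each $F_i\in S$ failing. The sum is nonempty because $A\ne0$. Put $B=\sum_i(|\alpha_i|+1)F_i$. Since $B\in S$, we can write $B=\sum_j\beta_jG_j$ with each $G_j$ passing. Put $C=\sum_j(|\beta_j|+1)G_j$. Then
$$A,\ C,\ C+B\ \text{ are good},\qquad B,\ B+A\ \text{ are bad}.\tag{1}$$

*Step 1: a separating functional.* For $y\in\mathcal C$, let $V_y$ be the smallest subspace that contains $y$ and is invariant under $A,B,C$. Choose $y$ to minimize $\dim V_y$. The cones $\mathcal C\cap V_y$ and $\mathcal F\cap V_y$ are disjoint, and they contain $y$ and $By$ respectively. So there is a nonzero linear functional $\ell$ on $V_y$ that is nonnegative on the first cone and nonpositive on the second.

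*Step 2: factorial growth.* Fix a product $W$ of factors $A$ and $C$, possibly empty, and an integer $r$. For $I\subseteq\{1,\dots,r\}$, let $\Pi_I$ be the product of $r$ factors with $C$ at the positions in $I$ and $A$ elsewhere. Put $f(I)=\ell(W\Pi_Iy)\ge0$. For $i\in I$, let $g(I,i)$ be the same quantity with factor $i$ of $\Pi_I$ replaced by $B$.

Replace every $C$ in $\Pi_I$ by $C+B$ and expand. By (1), the total is nonnegative and every term containing a $B$ is nonpositive. Dropping the terms with two or more factors $B$ gives
$$f(I)+\sum_{i\in I}g(I,i)\ge0 .$$
Replacing only factor $i$ by the bad matrix $B+A$ gives $g(I,i)+f(I\setminus\{i\})\le0$. Therefore
$$f(I)\ge\sum_{i\in I}f(I\setminus\{i\}).$$
By induction $f(I)\ge|I|!\,f(\emptyset)$, and so
$$0\le\ell(WA^ry)\le \ell(WC^ry)/r!\qquad\text{for all } r .$$

The numerator grows at most exponentially in $r$. The series $\sum_r\ell(WA^ry)t^r$ is thus entire. It is also rational, so it is a polynomial. Hence $\ell(WA^ry)=0$ for all large $r$. With $y'=A^Ny\in\mathcal C$, fact (F2) gives
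$$\ell(Wy')=0\quad\text{for every product $W$ of factors $A$ and $C$.}\tag{2}$$

*Step 3: descent.* Let $W'$ be any product of factors $A,B,C$. Replace each $B$ by $C+B$, apply the result to $y'$, evaluate $\ell$, and expand. The total is nonnegative. The term with no $B$ is zero by (2), and all other terms are nonpositive. So every term is zero, including $\ell(W'y')$.

Thus $V_{y'}\subseteq\ker\ell\subsetneq V_y$, contradicting the choice of $y$. ∎

**Proof of Theorem 1, stable case.** Let $V$ be the span of the clean and faulty states. It is invariant under every $R_{u\#}$. Products of these matrices are uniformly bounded on $V$, because $V$ has a basis consisting of states.

Let $K$ be the closure of the monoid generated on $V$ by the passing matrices. It is compact. Its elements of least rank form a closed subsemigroup, so one of them is an idempotent $E$. Put $V_0=EV$. For every $Z\in K$, minimality of the rank makes $EZE$ invertible on $V_0$. These restrictions form a compact semigroup of invertible maps, so they preserve an inner product on $V_0$.

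We claim that $u\in P$ if and only if $Q_u=ER_{u\#}|_{V_0}$ is an isometry. Passing blocks have this property by construction.

Conversely, suppose $u$ fails and $Q_u$ is an isometry. The point $z=Ex_\#$ is a limit of clean states. Each $Q_u^rz$ with $r\ge1$ is a limit of faulty states. Positive powers of an isometry come arbitrarily close to the identity, so $z$ is also a limit of faulty states. This contradicts stability.

The isometry condition reads $\langle ER_{u\#}v,ER_{u\#}v'\rangle=\langle v,v'\rangle$ for all $v,v'\in V_0$. Extend $E$ to a linear map $\mathbb R^d\to V_0$. The condition is then a system of homogeneous linear equations in $(R_{u\#}\otimes R_{u\#})\oplus1$. Take $S$ to be its solution space and $S'=\{0\}$. ∎

### A.3 Linear sets

**The timer.** Suppose a convex latch for $\{a^i:i<N\}$ has width $d\le N-2$. Its lift has dimension at most $N-1$. By (F1), every $\hat R_\#\hat R_a^i$ lies in $S$. Those with $i\ge N$ fail, so they lie in $S'$. By (F2), the passing matrix with $i=N-1$ also lies in $S'$, contradicting Theorem 1.

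**Proof of Proposition 2.** The lift has dimension at most $d^2+1\le k$. With $S$ and $S'$ from Theorem 1, we claim that
$$v\in Y\iff \hat R_\#\hat R_c^{\,j}\hat R_v\in S\ \text{ for all } j>k .$$
If $v\in Y$, every block $vc^j$ passes, so the right side holds. Suppose the right side holds and $v\notin Y$. The blocks $vc^j$ with $j>k$ fail, so their matrices lie in $S'$. By (F2), so does the matrix of $vc^k$. That block passes, which is a contradiction.

The right side is a linear condition on $\hat R_v$. Padding with an identity block brings the matrices to size exactly $k$. ∎

**Lemma A.1 (No ascending chain).** *For fixed $k$ and finite $\Gamma$, there is no infinite strictly increasing chain $Y_1\subsetneq Y_2\subsetneq\cdots$ of $k$-linear subsets of $\Gamma^*$.*

*Proof.* Every linear space of $k\times k$ matrices is the kernel of an endomorphism $\Lambda$ of $\mathbb R^{k\times k}$. Regard the entries of $\Lambda$ and of the $A_a$ as finitely many indeterminates. Let $J_t$ be the ideal generated by the entries of $\Lambda(A_v)$ for $v\in Y_t$.

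By Hilbert's basis theorem, $J_t=J_{t+1}$ for some $t$. The parameters that define $Y_t$ annihilate $J_t$, and hence $J_{t+1}$. Therefore $Y_{t+1}\subseteq Y_t$. ∎

### A.4 Building narrow models

**Lemma A.2 (Assembly).** *Suppose $T$ has a gapped model $y_u\in\mathbb R^p$ with a coordinate constantly equal to $1$. Suppose $h(u)$ is a linear function of a recurrence $\xi_u\in\mathbb R^{p'}$, with $h=0$ on $P$ and $h\ge\gamma>0$ off $P$. Then $M(T,P)$ has a gapped model of width $3p+p'+1$. Moreover:*

*(i) if the given weights are rational and $y,\xi$ are bounded, the model can be taken rational and bounded;*

*(ii) if the given weights are integers and $y,\xi$ grow polynomially, the model can be taken with the same two properties.*

*Proof.* In case (i), rescale $h$ so that $h\le1$ and put $\theta=1$. Otherwise put $\theta=0$.

After the word $u_0\#\cdots\#u_r$, let $\iota=1$ if $r=0$ and $\iota=0$ otherwise. Keep the registers
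$$y_{u_r},\qquad \iota\,y_{u_0},\qquad(1-\iota)\,y_{u_0},\qquad \sigma,\qquad(1-\iota-\theta\sigma)\,\xi_{u_r},$$
where the scalar $\sigma$ starts at $0$. A block letter updates the first, second and fifth registers by the given recurrences and fixes the others.

On $\#$, perform the following operations.

1. Reset the first register to the initial value of $y$.
2. Add the second register to the third, and clear the second.
3. Replace $\sigma$ by $\sigma'=\sigma+(1-\iota-\theta\sigma)h(u_r)$. The increment is a linear function of the fifth register.
4. Set the fifth register to $(1-\theta\sigma')$ times the initial value of $\xi$.

All these updates are linear, because the constant $1$ is a coordinate.

When $\theta=1$, each separator after the first gives $1-\sigma'=(1-\sigma)(1-h(u_r))$, so $0\le\sigma\le1$. For either value of $\theta$, the register $\sigma$ never decreases. It stays $0$ until an interior block fails, and is at least $\gamma$ from then on.

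Thus $\sigma-\iota$ equals $-1$, equals $0$, or is at least $\gamma$, according as the status is open, clean or faulty. The first register decodes $\pi(u_r)$, and the sum of the second and third decodes $\pi(u_0)$. Apply (F3). The bounds in (i) and (ii) follow from the displayed registers. ∎

A *queue machine* has a start state $q_0'$, an initial queue $z_0$, a final state $q_f$, and a finite set $\Gamma$ of instructions $(q,a,z,q')$ with $q\ne q_f$. Such an instruction applies in state $q$ when the letter $a$ is at the front of the queue. It deletes $a$, appends the word $z$, and moves to $q'$.

A *run* is a word over $\Gamma$ that can be executed from the start. It is *accepting* if it ends in $q_f$ with an empty queue. The machine is *proper* if every run that ends outside $q_f$ leaves a nonempty queue.

**Lemma A.3 (Checking a finite computation).** *Suppose a proper queue machine has finitely many runs. Then there is a bounded rational recurrence of width $3$ over $\Gamma$ with a coordinate $\phi$ that vanishes on accepting runs and is bounded away from zero on all other words.*

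*Proof.* Let $v$ consist of the instructions $(q_i,a_i,z_i,q_i')$ for $1\le i\le r$. Consider the equations
$$z_0z_1\cdots z_r=a_1\cdots a_r,\qquad q_0'q_1'\cdots q_r'=q_1\cdots q_rq_f,\tag{3}$$
with words padded on the right by blanks. Accepting runs satisfy both.

Let $t$ bound the length of all runs. Suppose $v$ is not an accepting run, and let $i\le t$ be the length of its longest prefix that is a run. After that prefix, the state is $q_i'$ and the queue is $z_0\cdots z_i$ with its first $i$ letters removed.

We claim that one equation in (3) fails at position $i+1$. Suppose the second holds there.

- If $i<r$, then $q_i'=q_{i+1}\ne q_f$, so the queue is nonempty. Its front letter differs from $a_{i+1}$, since otherwise the run would extend.
- If $i=r$, then $q_r'=q_f$. The queue is nonempty because $v$ is not accepting, whereas $a_1\cdots a_r$ has a blank at position $r+1$.

In both cases the first equation fails at position $i+1$.

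Give blanks the digit $0$. Give queue letters distinct digits in $\{1,\dots,\beta-1\}$, and give states distinct positive multiples of $\beta$. For an integer base $b$, write $[s]=\sum_js_jb^{-j}$, and define
$$\phi(v)=[z_0\cdots z_r]-[a_1\cdots a_r]+[q_0'\cdots q_r']-[q_1\cdots q_rq_f]=\sum_j\delta_jb^{-j}.$$
The integers $\delta_j$ are bounded in absolute value by a constant $D$. By the choice of digits, $\delta_j=0$ exactly when both equations hold at position $j$.

Take $b\ge2D+1$. If $\delta_j$ is the first nonzero coefficient, the later terms total at most $b^{-j}/2$ in absolute value. Hence $|\phi(v)|\ge b^{-t-1}/2$ unless $v$ is an accepting run.

Finally, put $\mu=b^{-|z_0\cdots z_r|}$ and $\nu=b^{-r}$. The instruction $(q,a,z,q')$ acts by
$$\phi\mapsto\phi+[z]\mu+\big([q_fq']-[q\,q_f]-[a]\big)\nu,\qquad\mu\mapsto b^{-|z|}\mu,\qquad\nu\mapsto\nu/b .$$
This is a bounded rational linear recurrence in $(\phi,\mu,\nu)$. ∎

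For a finite nonempty $Y\subseteq\Gamma^*$, let $B=1+\max_{v\in Y}|v|$. Let $\pi(u)$ record $\min(|u|_c,k+1)$ and the first $B$ letters of $\bar u$, or all of $\bar u$ if it is shorter. This defines a finite aperiodic monoid $T$, and $P(Y,k)$ is a union of fibres of $\pi$. Write $M_{Y,k}=M(T,P(Y,k))$. Its table is computable from $\Gamma$, $Y$ and $k$.

**Lemma A.4 (Width 31).** *If $Y\neq\emptyset$ is the set of accepting runs of a proper queue machine with finitely many runs, then $d_+(M_{Y,k})\le31$ for every $k$.*

*Proof.* Give the letters of $\Gamma$ distinct digits in $\{1,\dots,b-2\}$, for a large base $b$. The vector
$$y_u=\big(1,\ [\bar u],\ b^{-|\bar u|},\ 2^{-|u|_c}\big)$$
is a bounded rational recurrence of width $4$. The integer part of $b^B[\bar u]$ encodes exactly the recorded prefix, and its fractional part is at most $1-1/(b-1)$. The last coordinate is one of $1,\tfrac12,\dots,2^{-k}$ or lies in $[0,2^{-k-1}]$. By (F3), $y$ is a gapped model of $T$.

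With $\phi$ from Lemma A.3, put
$$h(u)=\phi(\bar u)^2\,\big(2^{-|u|_c}-2^{-k}\big)^2 .$$
This vanishes on $P(Y,k)$ and is bounded away from zero elsewhere. It is linear in the $18$ products of a quadratic monomial in $(\phi,\mu,\nu)$ with one of $1,\,2^{-|u|_c},\,4^{-|u|_c}$. Those products form a bounded rational recurrence. Lemma A.2(i) now gives width $3\cdot4+18+1=31$. ∎

### A.5 The unbounded gap

**Proof of Theorem 3.** Consider Turing machines without input that have a distinguished *signal* state. From such a machine we can compute a proper queue machine, as follows.

The queue machine simulates the Turing machine deterministically. Any instruction of the simulation that deletes the end marker also appends it, so the queue stays nonempty. At each signal there is a choice between continuing and leaving. To leave, it rotates the marker to the back, deletes every letter, and enters $q_f$ on deleting the marker. If the Turing machine halts, the simulation stops outside $q_f$.

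This queue machine has exactly one accepting run $v_i$ for each signal $i=1,2,\dots$ that occurs. These runs are distinct and can be found by simulation. If the Turing machine halts, the queue machine has finitely many runs.

Now suppose a decidable set $\mathcal D$ as in the theorem exists, and put $k=n^2+1$. By the recursion theorem, there is a Turing machine that computes its own queue machine, with instruction set $\Gamma$, and then does the following for $t=1,2,\dots$

1. Signal.
2. Compute $Y_t=\{v_1,\dots,v_t\}$ and the table of $M_{Y_t,k}$.
3. Halt if this table is not in $\mathcal D$.

Step 2 emits no signals. It terminates, because it simulates only the finite computation up to the $t$-th signal, which has already occurred, together with the $t$ exits from it.

Suppose the machine halts at stage $t$. Then its queue machine has finitely many runs, and $Y_t$ is exactly the set of accepting ones. Lemma A.4 gives $d_+(M_{Y_t,k})\le31$. So the table is in $\mathcal D$, contradicting step 3.

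The machine therefore never halts, and every $M_{Y_t,k}$ is in $\mathcal D$. Each has a convex or stable model of width at most $n$, and that model is a latch for $P(Y_t,k)$. By Proposition 2, every $Y_t$ is $k$-linear. The chain $Y_1\subsetneq Y_2\subsetneq\cdots$ contradicts Lemma A.1. ∎

### A.6 The polynomial gap

**Proof of Theorem 5.** *The equations.* Write the DPRM equation with nonnegative coefficients on both sides. Introduce a variable for each intermediate sum and product, and copy a variable before multiplying it by itself. This gives fixed integer polynomials $g_i(e,n_1,\dots,n_r)$, each affine in every $n_j$ separately. They have a common zero in $\mathbb N^r$ exactly when machine $e$ halts.

Add a variable $n_0$, write $\mathbf n=(n_0,\dots,n_r)$, and list as $Q_1,\dots,Q_s$ the polynomials
$$n_1+\dots+n_r-n_0,\qquad n_0g_i,\qquad -n_0g_i .$$
They are also affine in each variable separately. Let $q(z)$ be the maximum of $|Q_j(\mathbf n)|$ over all $j$ and all $\mathbf n\in\{0,\dots,z\}^{r+1}$. Set
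$$k=e+2,\qquad L=k^{s+1},\qquad N=k+q(L),\qquad B=2N+1+q(2N).$$
Then $L\le N$, and $B\le k^{O(1)}$ with a constant independent of $e$.

Take $\Gamma=\{a_0,\dots,a_r,b_1,\dots,b_s\}$, and let $(\mathbf n,\mathbf t)$ denote the letter counts of a word. Let $Y$ consist of the words whose counts are all below $B$ and satisfy
$$t_j+Q_j(\mathbf n)=N\qquad(1\le j\le s).\tag{4}$$
Let $T$ count each letter of $\Gamma\cup\{c\}$ up to the threshold $B$, and put $M_e=M(T,P(Y,k))$. This monoid is aperiodic and computable from $e$. It satisfies $k\le|M_e|\le k^{\kappa}$ for a constant $\kappa$.

*(a) Machine $e$ does not halt.* Consider any solution of (4) in nonnegative integers. Every $Q_j(\mathbf n)$ is at most $N$, and some $|g_i|$ is at least $1$. Hence $n_0\le N$, then $n_1+\dots+n_r\le2N$, and then $t_j\le N+q(2N)$. All counts are therefore below $B$, so (4) alone defines $Y$.

It follows that
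$$h(u)=(|u|_c-k)^2\sum_j\big(t_j+Q_j(\mathbf n)-N\big)^2$$
vanishes on passing blocks and is at least $1$ on failing ones. It is a polynomial of fixed degree in a fixed number of counts. The monomials up to that degree form an integer recurrence of fixed width and polynomial growth.

By (F3), the counts and the constant $1$ form an integer gapped model of $T$. Lemma A.2(ii) gives the required model, with width $d_0$ independent of $e$.

*(b) Machine $e$ halts.* We show that $Y$ is not $k$-linear. Suppose it is, with a space $S$, matrices $A_i$ for the letters $a_i$, and matrices $C_j$ for the letters $b_j$.

Decompose each $C_j$ as the direct sum of an invertible part and a nilpotent part. For $t\in\mathbb Z$, let $C_j^{[t]}$ act as the $t$-th power on the first summand and as zero on the second. Then $C_j^{[t+t']}=C_j^{[t]}C_j^{[t']}$, and $C_j^{[t]}=C_j^t$ for $t\ge k$. For $\mathbf n\in\mathbb N^{r+1}$, define
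$$\Phi(\mathbf n)=C_s^{[N-Q_s(\mathbf n)]}\cdots C_1^{[N-Q_1(\mathbf n)]}\,A_r^{n_r}\cdots A_0^{n_0}.$$

On the box $\{0,\dots,L\}^{r+1}$, every exponent $N-Q_j(\mathbf n)$ lies between $k$ and $2N$. There $\Phi(\mathbf n)$ is the matrix of a word of $Y$, so it lies in $S$.

Now vary one coordinate $n_i$ and fix the others. Each bracketed exponent has the form $\alpha_j+\beta_jn_i$ with integers $\alpha_j,\beta_j$, and
$$C_j^{[\alpha_j+\beta_jn_i]}=C_j^{[\alpha_j]}\big(C_j^{[\beta_j]}\big)^{n_i}.$$
So $\Phi$ is a linear function of $W^{n_i}$, where
$$W=A_i\otimes C_1^{[\beta_1]}\otimes\cdots\otimes C_s^{[\beta_s]}$$
has size $L$. By (F1), membership of $\Phi$ in $S$ for $0\le n_i<L$ implies membership for all $n_i\geq 0$. Freeing the coordinates one at a time shows that $\Phi(\mathbf n)\in S$ for every $\mathbf n\in\mathbb N^{r+1}$.

Choose a common zero $(n_1,\dots,n_r)$ of the $g_i$, and take $n_0\ge\max(B,\,n_1+\dots+n_r)$. Every $Q_j(\mathbf n)$ is then nonpositive, so every bracketed exponent is at least $k$. Thus $\Phi(\mathbf n)$ is the matrix of an actual word. That word is in $Y$ because its matrix is in $S$. This contradicts $n_0\ge B$.

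Proposition 2 now gives $d_-(M_e)\ge\sqrt k\ge|M_e|^{1/(2\kappa)}$. ∎

### A.7 The corollaries

**Proof of Corollary 4.** For each width listed, $d\le d_+$, and $d_-$ is bounded on every family where $d$ is bounded. For readouts of degree $j$, the second statement holds because the monomials of degree at most $j$ in the state form a convex model of width $\binom{d+j}{j}$.

Suppose a computable $\hat d$ is bounded on the same families as $d$. Then $\hat d\le m$, for some $m$, on the aperiodic monoids with $d_+\le31$. The set of aperiodic tables with $\hat d\le m$ is decidable. On it $d$ is bounded, and hence so is $d_-$. This contradicts Theorem 3. ∎

**Proof of Corollary 6.** Let $\mathcal L_{Y,k}$ be the language of words with faulty status. The table of $M_{Y,k}$ gives a deterministic automaton for it. The language is star-free because the monoid is aperiodic (Schützenberger, 1965). An $n$-state probabilistic automaton that recognizes it with a cutpoint is a convex latch of width $n$ for $P(Y,k)$.

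In the situation of Lemma A.4, the language is $\{w:\ell(x_w)>0\}$, where $\ell=\sigma-\gamma/2$. This is a nonzero linear functional on $\mathbb R^{31}$, since the constant $1$ is a coordinate. Identify $\mathbb R^{31}$ with the sum-zero hyperplane of $\mathbb R^{32}$ so that $\ell$ becomes the first coordinate. Let $\mathbf p$ be the uniform probability vector and $J$ the matrix with every column equal to $\mathbf p$.

For small $\delta>0$, the matrices $J+\delta R_a(I-J)$ are column-stochastic and $\mathbf p+\delta x_0$ is a probability vector. Starting there, the distribution after $w$ is $\mathbf p+\delta^{|w|+1}x_w$. With the first state accepting and cutpoint $1/32$, this automaton recognizes $\mathcal L_{Y,k}$.

The proof of Theorem 3 now applies, with step 3 testing the deterministic automaton for $\mathcal L_{Y_t,k}$ in place of the table. ∎

## References

- M. H. Albert and J. Lawrence. A proof of Ehrenfeucht's conjecture. *Theoretical Computer Science* 41, 1985.
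- P. Bell, V. Halava, T. Harju, J. Karhumäki and I. Potapov. Matrix equations and Hilbert's tenth problem. *International Journal of Algebra and Computation* 18, 2008.
- A. Bertoni, G. Mauri and M. Torelli. Some recursively unsolvable problems relating to isolated cutpoints in probabilistic automata. *ICALP*, 1977.
- M. Blum. On the size of machines. *Information and Control* 11, 1967.
- Z. Jia. Non-commutative Lie-algebraic state-space models: finite-division variety laws, semidirect cascades, and gradient saddle escape. arXiv:2610.00329, 2026.
- S. Kiefer and B. Wachter. Stability and complexity of minimising probabilistic automata. *ICALP*, 2014.
- K. Krohn and J. Rhodes. Algebraic theory of machines I. *Transactions of the AMS* 116, 1965.
- Z. Manna. *Mathematical Theory of Computation*. McGraw-Hill, 1974.
- Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
- V. Mazorchuk and B. Steinberg. Effective dimension of finite semigroups. *Journal of Pure and Applied Algebra* 216, 2012.
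- F. Nowak, R. Cotterell and R. Boumasmoud. An algebraic view of the expressivity of recurrent language models. arXiv:2606.01765, 2026.
- A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.
- M. O. Rabin. Probabilistic automata. *Information and Control* 6, 1963.
- D. Rochau. Orbit: state tracking with orthogonal and triangular state-space models. arXiv:2612.47027, 2026.
- G. Rote. Probabilistic finite automaton emptiness is undecidable for a fixed automaton. *MFCS*, 2025.
- A. Sarkar, A. Mukherjee and M. Sato. Relational composition as parallel transport: what per-entity frames force in attention. arXiv:2610.34945, 2026.
- Y. Sarrof, Y. Veitsman and M. Hahn. The expressive capacity of state space models: a formal language perspective. arXiv:2405.17394, 2024.
- M. P. Schützenberger. On finite monoids having only trivial subgroups. *Information and Control* 8, 1965.
- A. M. Shur and A. Yakaryılmaz. Quantum, stochastic, and pseudo stochastic languages with few states. arXiv:1405.0055, 2014.
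- M. Sipser. *Introduction to the Theory of Computation*, 3rd edition. Cengage, 2012.
- P. Turakainen. Generalized automata and stochastic languages. *Proceedings of the AMS* 21, 1969.
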